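# Capacitated Fair-Range $k$-Means: Conditional Super-Constant Hardness for Two Groups in Three Dimensions

Claude

*Autonomous unpublished manuscript*

## Abstract

In capacitated fair-range $k$-means, one opens at most $k$ facilities and assigns clients to them so as to minimize the sum of squared distances. Every facility has a capacity, and the number of open facilities in each demographic group must lie in a prescribed range. Gadekar and Thejaswi (2025) proved that the problem is inapproximable when the number of groups grows with the input. For constantly many groups, they presented a $(9+\epsilon)$-approximation in time fixed-parameter in $k$, and stated a polynomial-time ratio of $O(\log^2 k)$. To our knowledge, the best lower bound in this regime was the factor $1+8/\mathrm e$ inherited from ordinary $k$-means.

We show that, assuming the Small-Set Expansion Hypothesis and $\mathsf{NP}\not\subseteq\mathsf{BPP}$, no polynomial-time algorithm achieves any constant factor. This holds in $\mathbb R^3$ with two disjoint groups, of which only one is constrained. The instances have three distinct capacities, and feasible solutions are trivial to find. Under a hypothesis on planted dense subgraphs in graphs of polylogarithmic degree, which we support with a low-degree lower bound, the hardness factor rises to $\Omega(\log k/\log\log k)$.

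We also give an unconditional example on which every dominating tree metric increases the optimal capacitated $k$-means cost by a factor of $\Omega(\sqrt k)$. The tree-embedding argument behind the stated $O(\log^2k)$ ratio therefore does not carry over from $k$-median to $k$-means.

## 1 Introduction

Center-based clustering selects $k$ facilities and assigns every client to one of them. Two side conditions are common. *Capacities* limit the number of clients that a facility may serve. *Fair-range constraints* bound, from below and from above, the number of selected facilities in each of $t$ groups. Gadekar and Thejaswi [1] introduced the problem in which both conditions are present, for the $k$-median and $k$-means objectives.

Their results divide the problem according to $t$. With many intersecting groups, it is NP-hard even to satisfy the fair-range constraints [2, 3]. They showed that no polynomial factor is achievable, unless $\mathsf P=\mathsf{NP}$, even when the constraints are easy to satisfy. Their reductions encode a formula in the groups, so the number of groups has to grow.

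For constant $t$ and the $k$-means objective, they present a $(9+\epsilon)$-approximation in time $f(k,\epsilon)\,n^{O(1)}$ and state a polynomial-time ratio of $O(\log^2 k)$. The best lower bound we know of for constant $t$ is $1+8/\mathrm e\approx3.94$, and it uses neither capacities nor groups [5, 6]. Without capacities, disjoint groups admit a constant factor in polynomial time [4]. This leaves the following question.

> **Question:** *With constantly many groups, can capacitated fair-range $k$-means be approximated within a constant factor in polynomial time?*

Under the Small-Set Expansion Hypothesis (SSEH) and $\mathsf{NP}\not\subseteq\mathsf{BPP}$, the answer is no. Our contributions are listed below, and complete proofs are in the appendices.

**Hardness of approximation.** Under these two assumptions we rule out every constant factor (Theorem 4.2). The hard instances lie in $\mathbb R^3$. Their facilities are red or blue, and the only fairness requirement is an upper bound on the number of red centers. So the fixed-parameter algorithm of [1] cannot be made polynomial, even if $9+\epsilon$ is replaced by an arbitrarily large constant.

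The same reduction gives a growing lower bound from an average-case assumption. Suppose that a dense subgraph on about $\sqrt N$ vertices, planted in a random graph on about $N$ vertices of much larger polylogarithmic degree, is hard to detect (Hypothesis 4.3). Then every polynomial-time algorithm has ratio $\Omega(\log k/\log\log k)$ (Theorem 4.4). Under this hypothesis, the exponent in $\log^2k$ cannot be reduced below one.

**A limit on tree embeddings.** The polynomial-time algorithm of [1] replaces the metric by a dominating tree metric. We show that, for squared distances, this step can lose a factor of $\Omega(\sqrt k)$ whichever tree is chosen (Proposition 5.1). For this reason we refer to $O(\log^2k)$ as the *stated* ratio. Our hardness results do not depend on it.

Section 2 discusses earlier work and Section 3 fixes the definitions. Section 4 states the hardness results and explains the reduction. Section 5 treats tree embeddings, and Section 6 concludes.

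## 2 Related work

Bounds on the number of centers of each type go back to the red-blue median problem [9]. Thejaswi et al. [2, 3] studied intersecting groups, and Hotegni, Mahabadi and Vakilian [4] gave constant-factor approximations for uncapacitated fair-range clustering with disjoint groups. The work closest to ours is [1].

For capacitated clustering without groups, constant factors are known in time fixed-parameter in $k$ [10, 11]. In fixed dimension, uncapacitated $k$-means has a polynomial-time approximation scheme [14], and Cohen-Addad [12] studied approximation schemes for uniform capacities. Cheng, Mo and Ding [13] recently obtained constant factors for $k$-means in low dimension with $(1+\epsilon)k$ centers, for uniform or soft capacities. We are not aware of an earlier super-constant lower bound for capacitated $k$-means with constantly many facility groups, in any metric.

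SSEH is due to Raghavendra and Steurer [7]; see also [8]. Planted dense subgraphs underlie the log-density framework of Bhaskara et al. [15]. Dhawan, Mao and Wein [16] proved low-degree lower bounds for detecting them in graphs of polynomial degree. Our low-degree calculation follows the standard method [17].

Several ingredients of our proofs have precedents:

- Rows of points have long served as wires in geometric reductions [19].
- Quadratic transportation cost through a background of points is known to behave like electrical energy [20].
- Dinitz, Kortsarz and Raz [18] subsampled hard instances to remove short cycles.
- The graph in Section 5 is essentially the one that Andersen and Feige [21] used to separate stretch from congestion.

## 3 The Capacitated Fair-Range $k$-Means Problem

**Definition 3.1** (CFR$k$Means [1])**.** The input consists of clients $C$ and facilities $F$ in a metric $d$, integer capacities $\zeta(f)$, groups $G_1,\dots,G_t$ covering $F$, bounds $\alpha_i\le\beta_i$, and an integer $k$. A solution is a set $S\subseteq F$ with $|S|\le k$ together with a map $\rho:C\to S$. It is *feasible* if

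- $\alpha_i\le|S\cap G_i|\le\beta_i$ for all $i\in[t]$, and
- $|\rho^{-1}(f)|\le\zeta(f)$ for all $f\in S$.

The goal is to find a feasible solution minimizing $\sum_{c\in C}d(c,\rho(c))^2$.

We write $n=|C|+|F|$, and $\mathrm{opt}$ for the optimal cost. Logarithms are binary. Several clients and facilities may share a location; Remark 4.6 removes this convention.

**Definition 3.2.** A *red-blue instance* is an instance in Euclidean $\mathbb R^3$ with two disjoint groups, red and blue, and at most three distinct capacities. Its only non-vacuous fair-range constraint is an upper bound on the number of red centers.

## 4 On the Hardness of Approximation with Two Groups

For a regular graph $G$, let $A$ be its normalized adjacency matrix, which is symmetric and has row sums one. Write $A(R,R')=\sum_{i\in R,\,j\in R'}A_{ij}$.

**Hypothesis 4.1** (SSEH [7])**.** For every $\eta>0$ there is $\delta>0$ such that, given a regular graph on $n'$ vertices, it is NP-hard to distinguish the following cases.

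- (Yes) Some set $R$ of $\delta n'$ vertices has $A(R,R)\ge(1-\eta)|R|$.
- (No) Every set $R$ of $\delta n'$ vertices has $A(R,R)\le\eta|R|$.

**Theorem 4.2.** *Assume SSEH and $\mathsf{NP}\not\subseteq\mathsf{BPP}$. For every constant $\gamma\ge1$, no randomized polynomial-time algorithm approximates CFR$k$Means within a factor of $\gamma$. This holds for red-blue instances whose capacities are bounded in terms of $\gamma$, even when a feasible solution is given.*

For a growing factor we use two distributions on bipartite graphs with $N$ vertices on each side. Fix a constant $\kappa\ge8$, and put
$$m=\lfloor\sqrt N\rfloor,\qquad q=\lceil\log^3N\rceil,\qquad D=\log^\kappa N .$$
Under $\mathcal Q_\kappa$, each pair is an edge independently with probability $D/N$. Under $\mathcal P_\kappa$, we draw a graph from $\mathcal Q_\kappa$ and choose uniformly random $m$-subsets $X$ and $Y$ of the two sides. We then add each pair of $X\times Y$ independently with probability $q/m$.

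**Hypothesis 4.3.** For some constant $\kappa\ge8$, no randomized polynomial-time test distinguishes $\mathcal P_\kappa$ from $\mathcal Q_\kappa$ with error probability $o(1)$ under both.

**Theorem 4.4.** *Assume Hypothesis 4.3. There is $c>0$ such that no randomized polynomial-time algorithm approximates CFR$k$Means within $c\log k/\log\log k$ for all large $k$. This holds for red-blue instances, even when a feasible solution is given.*

These parameters lie on the hard side of the log-density threshold of [15]. The usual conjectures concern polynomial degrees, however, and we do not claim that they imply Hypothesis 4.3. As evidence for it, we prove that low-degree tests fail.

**Proposition 4.5.** *Every polynomial $f$ of degree at most $\log^{\kappa-7}N$ in the edge indicators satisfies*
$$|\mathbb E_{\mathcal P_\kappa}f-\mathbb E_{\mathcal Q_\kappa}f|\le o(1)\sqrt{\mathrm{Var}_{\mathcal Q_\kappa}f}.$$

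**Remark 4.6.** Both theorems also hold with a single lower bound in place of the upper bound. In our instances, requiring all blue facilities to be open gives the same optimum.

Locations can also be made distinct, with polynomial aspect ratio. Move each point by at most $1/n$ to its own point of a grid of inverse-polynomial spacing. By Minkowski's inequality, the square root of every cost changes by at most $2/\sqrt n$.

**Technical overview.** Two groups cannot encode a hard instance, so the instance has to be encoded in the assignment cost. Our basic element is a *relay*: a client and a blue facility of capacity one at the same point.

Place relays at unit spacing along a segment of length $h$. One unit of demand can cross the segment at cost $h$ rather than $h^2$, because each client moves to the next relay. Sending $x\le h$ units costs about $hx^2$. The segment thus acts as an edge with both a length and a soft capacity. The fairness constraint has a single purpose, which is to prevent a solution from exchanging relays for large facilities.

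We draw a bipartite graph $H$ in $\mathbb R^3$ with such segments as edges, and put a red facility of capacity about $q$ at every vertex. The capacities force a solution to close a set $X$ of at least $m$ red facilities on one side and to open a set $Y$ on the other. Each vertex of $X$ must then send $q$ units to $Y$.

If $X\cup Y$ spans an almost $q$-regular subgraph, almost every unit travels along a single private edge. Conversely, a solution whose cost is within a factor of about $\ell$ of this yields many edge-disjoint $X$–$Y$ paths of length at most $\ell$. Their union has noticeably more edges than vertices.

We therefore need graphs for which it is hard to tell whether some small subgraph is almost $q$-regular, or all subgraphs of comparable size are almost forests. We obtain them by blowing up a small-set expansion instance and sampling its edges.

## 5 Tree Embeddings and Squared Distances

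A tree metric $d_T$, possibly with additional vertices, *dominates* $d$ if $d_T\ge d$ on $C\cup F$.

**Proposition 5.1.** *For infinitely many $k$ there is a capacitated $k$-means instance, with no fair-range constraints, whose optimum in every dominating tree metric is at least $\sqrt k/200$ times its original optimum.*

The proof of the $k$-means part of [1, Theorem 5.1] needs a dominating tree whose optimum is within $O(\log^2k)$ of the original one. Proposition 5.1 shows that such a tree need not exist. It does not concern the $k$-median part of that theorem, and it does not exclude an $O(\log^2k)$ ratio by a different argument.

## 6 Conclusions and Discussion

**Conclusions.** Under SSEH and $\mathsf{NP}\not\subseteq\mathsf{BPP}$, capacitated $k$-means in $\mathbb R^3$ with a single fairness constraint has no polynomial-time constant-factor approximation. Under Hypothesis 4.3, an almost logarithmic factor is necessary.

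**Limitations.** Our hardness theorems use assumptions stronger than $\mathsf P\ne\mathsf{NP}$. They also need non-uniform capacities that are respected exactly. They say nothing about $k$-median, where the triangle inequality makes relays useless, or about the plane, where the segments would cross.

**Broader impact.** These are worst-case results about a formal model. They suggest that algorithms with constant guarantees should allow some slack in the constraints, or exploit a small value of $k$.

---

## A On the Hardness of Approximation with Two Groups

The *excess* of a graph is its number of edges minus its number of vertices.

**Definition A.1.** Let $H=(U,V,E)$ be a bipartite graph with $|U|=|V|=N$, and let $m\le N$, $q$ and $\ell$ be positive integers.

- $H$ is *$(m,q,\ell)$-dense* if there are $X\subseteq U$ and $Y\subseteq V$, each of size $m$, and a set $E'\subseteq E\cap(X\times Y)$ of maximum degree at most $q$ with $|E'|\ge(1-1/\ell)qm$.
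- $H$ is *$(m,\ell)$-sparse* if, for every integer $y\in[m,\ell m]$, every subgraph with at most $3\ell y$ edges has excess less than $y$.

Section A.1 turns these two properties into a gap in clustering cost. Section A.2 gives conditions under which random graphs have them, and Section A.3 combines the two.

### A.1 Reduction from bipartite graphs to CFR$k$Means

**Theorem A.2.** *Given $H,m,q,\ell$ with $q\ge6\ell^2$, put $h=16\ell N^2$. In time polynomial in $N$ and $q$, one can construct a red-blue instance, and a feasible solution to it, such that:*

1. *Parameters: $N\le k\le n=O(\ell qN^4)$, and the capacities are $1$, $q$ and $q+1$.*
2. *(Yes case) If $H$ is $(m,q,\ell)$-dense, then $\mathrm{opt}\le9hqm$.*
3. *(No case) If $H$ is $(m,\ell)$-sparse, then $\mathrm{opt}\ge\ell hqm/16$.*

**Construction.** Number each of $U$ and $V$ by $1,\dots,N$. For $u\in\{0,\dots,N\}$, $v\in[N]$ and $s\in\{0,\dots,h\}$, let
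$$P(u,v,s)=\Big(\frac{(h-s)u}{N},\ \frac{sv}{N},\ s\Big).$$
We call $s$ the *height* of this point. The point $a_u=P(u,v,0)$ does not depend on $v$, and $b_v=P(u,v,h)$ does not depend on $u$. A point of height less than $h$ determines its *bottom index* $u$, and a point of positive height determines its *top index* $v$. Along the segment from $a_u$ to $b_v$ we have
$$\|P(u,v,s)-P(u,v,s')\|^2\le3(s-s')^2. \tag{1}$$

Recall that a relay is one client and one blue facility of capacity one at the same point. The instance contains:

- at each $a_u$ with $u\in[N]$, $q$ clients and a red facility of capacity $q$;
- at $a_0$, $m$ clients;
- at each $b_v$, a red facility of capacity $q+1$;
- one *fine* relay at $P(u,v,s)$, for every $(u,v)\in E$ and every $0<s<h$;
- $q$ *coarse* relays at $P(u,v,s)$, for every $(u,v)\in\{0,\dots,N\}\times[N]$ and every multiple $s$ of $\ell$ with $0<s<h$.

Let $B$ be the number of relays. At most $N$ red facilities may be opened, and $k=N+B$.

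The parameters are as claimed. There are $Nq+m+B$ clients and $m\le N$. Hence opening all blue facilities and all facilities at the points $b_v$ gives a feasible solution. The next two lemmas complete the proof of Theorem A.2.

**Lemma A.3** (Yes case)**.** *If $H$ is $(m,q,\ell)$-dense, then $\mathrm{opt}\le9hqm$.*

*Proof.* Take $X,Y,E'$ from Definition A.1. Open all blue facilities, the facilities at $a_u$ for $u\in[N]\setminus X$, and those at $b_v$ for $v\in Y$. Exactly $N$ of them are red.

To *send a unit* from $a_u$ to $b_v$, choose relays of increasing heights on the segment between them. Assign a client at $a_u$ to the first relay, the client of each relay to the next relay, and the client of the last relay to $b_v$. By (1), this costs at most $3h$ if we use all fine relays of the segment. It costs at most $(h/\ell)\cdot3\ell^2=3\ell h$ if we use one coarse relay at each multiple of $\ell$.

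We send units in three rounds.

1. Send one unit along the fine relays of each edge of $E'$.
2. Now $qm-|E'|\le qm/\ell$ clients remain at the points $a_u$ with $u\in X$. Send them along coarse relays so that each $b_v$ with $v\in Y$ has received exactly $q$ units in total. Each segment is used at most $q$ times, so there are enough coarse relays.
3. Send one unit from $a_0$ to each $b_v$ with $v\in Y$, along coarse relays.

All other clients are served at their own locations. The capacities are respected, and the cost is at most
$$3h\cdot qm+3\ell h\,(qm/\ell+m)\le9hqm. \qquad\blacksquare$$

**Lemma A.4** (No case)**.** *If $H$ is $(m,\ell)$-sparse, then every feasible solution costs at least $\ell hqm/16$.*

*Proof.* Fix a feasible solution. We may assume that all blue facilities are open, since at most $N$ red ones are open and $k=N+B$.

Let $X\subseteq U$ index the closed facilities at the points $a_u$, and let $Y\subseteq V$ index the open facilities at the points $b_v$. The bound on red centers gives $|Y|\le|X|$. Comparing total capacity with the number of clients gives $(q+1)|Y|\ge q|X|+m$, and hence $|Y|\ge m$. So
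$$y:=|X|\ge|Y|\ge m .$$

*Chains.* Split each open facility into unit slots, so that the assignment becomes an injection from clients to slots. Give every slot of height less than $h$ a distinct *owner*, which is a client at the same point. The slot of a relay is owned by the client of that relay, and the $q$ slots at an open $a_u$ are owned by the $q$ clients there.

The $qy$ clients at the points $a_u$ with $u\in X$ own no slot. From each of them, move to its assigned slot, then to the owner of that slot, then to the slot assigned to that owner, and so on. Both maps are injective and the starting clients are not owners. Therefore these $qy$ sequences have no repetitions and are pairwise disjoint. Each ends at a slot without an owner, that is, at some $b_v$ with $v\in Y$.

We call these sequences *chains*. We view a chain as a sequence of points, and call a move between consecutive points a *jump*. The cost of a chain is the sum of the squared lengths of its jumps. No relay belongs to two chains, and the solution costs at least as much as all chains together.

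Heights are integers, so every jump costs at least its change in height. Every chain thus costs at least $h$. This proves the lemma if $y>\ell m$, so assume $y\le\ell m$.

Call a chain *cheap* if it costs at most $\ell h/8$. Each jump of a cheap chain has length at most
$$\sqrt{\ell h/8}=\sqrt2\,\ell N<\frac{h}{8N}. \tag{2}$$

**Claim A.5.** *Consider a jump of a cheap chain. If one endpoint has height below $3h/4$, then both endpoints have the same bottom index. If one endpoint has height above $h/4$, then both have the same top index.*

*Proof.* Let the endpoints be $P(u,v,s)$ and $P(u',v',s')$, with $s<3h/4$. By (2), $|s-s'|<h/(8N)$, so $s'<h$. If $u\ne u'$, the first coordinates differ by at least
$$\frac{(h-s)|u-u'|}{N}-\frac{|s-s'|\,u'}{N}>\frac h{4N}-\frac h{8N}=\frac h{8N},$$
contradicting (2). The second statement follows in the same way from the second coordinate. $\square$

**Claim A.6.** *One can associate with every cheap chain an $X$–$Y$ path in $H$ with at most $\ell$ edges, so that every edge of $H$ lies on the paths of at most $\ell$ chains.*

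*Proof.* Call a point *low* if its height is at most $h/4$, *high* if its height is at least $3h/4$, and *middle* otherwise. A *crossing* is a contiguous part of a chain with one end low, the other end high, and only middle points in between.

Fix a cheap chain. By (2), every jump of a crossing has a middle endpoint. By Claim A.5, all points of a crossing therefore have the same pair of indices $(u,v)$.

The crossings alternate between upward and downward, and the first and last are upward. No point is high before the first crossing, or between a downward crossing and the next crossing. By Claim A.5, the bottom index is constant on each such stretch. Likewise, the top index is constant between an upward crossing and the next crossing, and after the last crossing.

Hence the pairs $(u,v)$ of successive crossings form a walk from $X$ to $Y$ in the complete bipartite graph with sides $\{0,\dots,N\}$ and $[N]$. Crossings share no jumps and each costs at least $h/2$, so the walk has at most $\ell$ edges.

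Now consider one crossing, with pair $(u,v)$, and suppose its middle points have $r$ distinct heights. These heights cut $[h/4,3h/4]$ into $r+1$ intervals, each of which is spanned by some jump. A jump costs at least the sum of the squared lengths of the intervals it spans. By the Cauchy–Schwarz inequality,
$$\frac{(h/2)^2}{r+1}\le\frac{\ell h}{8},\qquad\text{so}\qquad r\ge\frac{2h}{\ell}-1 .$$
Only $h/(2\ell)-1$ middle heights are multiples of $\ell$. The crossing therefore uses at least $h/\ell$ fine relays of the segment $(u,v)$. In particular, $(u,v)\in E$, so the walk lies in $H$.

A segment has fewer than $h$ fine relays, and chains share no relays. So each edge occurs in the walks of at most $\ell$ cheap chains. Shortening every walk to a path proves the claim. $\square$

Suppose that at least $qy/2\ge3\ell^2y$ chains are cheap. Repeatedly select one of their paths and discard all paths that share an edge with it. Each round removes at most $\ell^2$ paths, including the selected one, so we can select $3y$ edge-disjoint paths.

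Their union has $L\le3\ell y$ edges. The paths have at most $L-3y$ inner vertices in total, and their ends lie in $X\cup Y$, which has at most $2y$ vertices. The union thus has at most $L-y$ vertices, and its excess is at least $y$. This contradicts sparsity.

So at least $qy/2\ge qm/2$ chains cost more than $\ell h/8$ each, and the lemma follows. $\blacksquare$

### A.2 Dense and sparse random graphs

In this subsection, $H$ contains each pair $(u,v)\in U\times V$ independently with probability $p_{uv}$.

**Lemma A.7.** *Let $X\subseteq U$ and $Y\subseteq V$ have size $m$. Suppose that, in $H[X\cup Y]$, every expected degree is at most $q$ and the expected number of edges is at least $(1-\eta)qm$. Then $H$ is $(m,q,\ell)$-dense with probability at least $1-\ell(\eta+2/\sqrt q)$.*

*Proof.* At each vertex $w$ of $H[X\cup Y]$, mark $\max\{0,\deg(w)-q\}$ incident edges. Let $E'$ be the set of unmarked edges of $H[X\cup Y]$. It has maximum degree at most $q$.

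Each degree has mean and variance at most $q$, so each vertex marks at most $\sqrt q$ edges in expectation. The non-negative variable $qm-|E'|$ therefore has mean at most $(\eta+2/\sqrt q)qm$. Markov's inequality finishes the proof. $\blacksquare$

For sparsity, a union bound over vertex sets is too weak. It pays a factor of about $N/m=1/\delta$ per vertex, and SSEH does not bound $1/\delta$ usefully in terms of $\eta$. We count spanning trees instead, and let two further edges of each component pay for the choice of its root.

**Lemma A.8.** *Let $D\ge1$ and $\theta=10^{-2}(128D)^{-3\ell}$, and write $p_{\max}=\max p_{uv}$. Suppose that:*

1. *every vertex has expected degree at most $D$;*
2. *$2Np_{\max}^2\le\theta$;*
3. *for every integer $y\in[m,\ell m]$, every set of at most $3\ell y$ vertices spans at most $\theta y$ edges in expectation.*

*Then $H$ is $(m,\ell)$-sparse with probability at least $1-2^{-m}$.*

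*Proof.* Fix $y$ and put $M=3\ell y$. Suppose that some subgraph with at most $M$ edges has excess at least $y$. It then has at most $M$ vertices.

Delete its components of non-positive excess. While the excess is larger than $y$, delete either a component of excess one or an edge on a cycle in a component of larger excess. We obtain a subgraph of excess exactly $y$ with $c$ components, where $1\le c\le y$ and every component has positive excess.

In each component choose a *frame*, consisting of a spanning tree and two further edges. Exactly $y-c$ edges lie outside the frames. We take a union bound over the frames and these remaining edges. The *weight* of an edge set is the product of its edge probabilities, which is the probability that it appears in $H$.

There are at most $4^s$ rooted ordered trees on $s$ vertices. By condition 1, the embeddings of one such tree have total weight at most $2ND^{s-1}$. The two further edges contribute a factor of at most $(s^2p_{\max})^2\le16^sp_{\max}^2$. By condition 2, the frames on $s$ vertices have total weight at most $\theta(64D)^s$.

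For given $c$, there are at most $2^M$ sequences of component sizes. The choices of all $c$ frames thus have total weight at most $\theta^c(128D)^M$.

Once the frames are fixed, the remaining edges lie inside a fixed set of at most $M$ vertices. By condition 3, their choices have total weight at most
$$\frac{(\theta y)^{y-c}}{(y-c)!}\le\theta^{y-c}\mathrm e^y .$$

Summing over $c$, sparsity fails at $y$ with probability at most
$$y\,\big(\mathrm e\,\theta\,(128D)^{3\ell}\big)^y=y\,(\mathrm e/100)^y\le10^{-y}.$$
The sum of these bounds over $y\ge m$ is at most $2^{-m}$. $\blacksquare$

### A.3 Proofs

Suppose an algorithm has ratio less than $\ell/144$ on the instances of Theorem A.2. It then separates dense graphs from sparse ones: accept exactly when it returns a feasible solution of cost below $\ell hqm/16$. If the algorithm is randomized, we repeat it and keep the cheapest feasible output, so that it fails with probability $o(1)$.

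**Proof of Theorem 4.2.** Fix an integer $\ell>\max\{144\gamma,1600\}$, and set
$$q=D=\ell^3,\qquad\theta=10^{-2}(128D)^{-3\ell},\qquad\eta=\frac{\theta}{81\ell^4q}.$$
These constants depend only on $\gamma$, and $q\ge 6\ell^2$. Let $\delta$ be given by SSEH for this $\eta$. Let $G$ be an instance on $n'$ vertices, and put $\sigma=\delta n'$. We may assume $\sigma\ge2$.

Set $g=\lceil2n'q^2/\theta\rceil$. Let $U$ and $V$ be copies of $V(G)\times[g]$, so that $N=n'g$, and put $m=\sigma g$. Form $H$ by joining each copy of $i$ in $U$ to each copy of $j$ in $V$ independently with probability $qA_{ij}/g\le1$. This takes polynomial time, and every vertex has expected degree $q$.

*Yes case.* Let $R$ be the promised set, and let $X$ and $Y$ be the copies of $R\times[g]$ on the two sides. They span $qgA(R,R)\ge(1-\eta)qm$ edges in expectation. By Lemma A.7, $H$ is dense with probability at least $1-\ell\eta-2/\sqrt\ell\ge0.9$.

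*No case.* We verify the conditions of Lemma A.8. Condition 1 holds with $D=q$. Condition 2 holds because $2Np_{\max}^2\le2n'q^2/g\le\theta$.

For condition 3, let $W$ have at most $3\ell y\le3\ell^2m$ vertices. Let $x_i$ and $x'_i$ be the fractions of the copies of $i$ in $U$ and in $V$ that belong to $W$. In expectation, $W$ spans $qg\,x^{\mathsf T}Ax'$ edges. Both vectors lie in the polytope
$$\Big\{z\in[0,1]^{n'}:\ \sum_iz_i\le3\ell^2\sigma\Big\},$$
whose vertices are $0/1$ vectors. By bilinearity, $x^{\mathsf T}Ax'\le A(R,R')$ for some sets $R,R'$ of size at most $3\ell^2\sigma$.

Since $\lfloor\sigma/2\rfloor\ge\sigma/3$, each of $R$ and $R'$ splits into at most $9\ell^2$ parts of size at most $\sigma/2$. A part of $R$ and a part of $R'$ lie in a common set of size $\sigma$, so the pair contributes at most $\eta\sigma$ to $A(R,R')$. The expected number of edges in $W$ is therefore at most
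$$qg\cdot81\ell^4\eta\sigma=\theta m\le\theta y .$$
By Lemma A.8, $H$ is sparse with probability at least $1-2^{-m}\ge0.9$.

As $\gamma<\ell/144$, a polynomial-time $\gamma$-approximation would decide the small-set expansion instance with bounded error. Under SSEH this gives $\mathsf{NP}\subseteq\mathsf{BPP}$. $\blacksquare$

**Proof of Theorem 4.4.** Let $\kappa$ be as in Hypothesis 4.3, take $m,q,D$ from Section 4, and let $N$ be large. Put
$$\ell=\Big\lfloor\frac{\log N}{13\kappa\log\log N}\Big\rfloor .$$
Then $q\ge6\ell^2$ and $(128D)^{3\ell}\le N^{1/4}$. The parameter of Lemma A.8 thus satisfies $\theta\ge N^{-1/4}/100$.

Under $\mathcal P_\kappa$, apply Lemma A.7 with $\eta=0$ to the planted edges alone. The graph is dense with probability at least $1-2\ell/\sqrt q=1-o(1)$.

Under $\mathcal Q_\kappa$, every expected degree is $D$, and $2Np_{\max}^2=2D^2/N\le\theta$. For $y\le\ell m$, the expected number of edges in a set of at most $3\ell y$ vertices is at most
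$$(3\ell y)^2\frac DN\le\frac{9\ell^3mD}{N}\,y=N^{-1/2+o(1)}\,y\le\theta y .$$
By Lemma A.8, the graph is sparse with probability $1-o(1)$.

Hypothesis 4.3 therefore excludes every ratio below $\ell/144$ on the instances of Theorem A.2. These instances have $N\le k\le n\le N^5$, so $\ell=\Omega(\log k/\log\log k)$. $\blacksquare$

**Proof of Proposition 4.5.** Put $p=D/N$ and $\tau=\log^{\kappa-7}N$. For $K\subseteq U\times V$, let
$$\chi_K=\prod_{(u,v)\in K}\frac{\mathbf 1[(u,v)\in E]-p}{\sqrt{p(1-p)}}.$$
These functions form an orthonormal basis under $\mathcal Q_\kappa$. By the Cauchy–Schwarz inequality, it suffices to show that
$$\sum_{1\le|K|\le\tau}\big(\mathbb E_{\mathcal P_\kappa}\chi_K\big)^2=o(1). \tag{3}$$

Given $X$ and $Y$, the edges are independent. The conditional mean of $\chi_K$ is zero unless $K\subseteq X\times Y$. In that case it equals $\lambda^{|K|/2}$, where
$$\lambda=\frac{(1-p)(q/m)^2}{p}\le\frac{2q^2}{D}$$
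for large $N$. If $K$ touches $i$ vertices of $U$ and $j$ vertices of $V$, then $K\subseteq X\times Y$ with probability at most $(m/N)^{i+j}\le N^{-(i+j)/2}$.

When $|K|=r$ we have $i,j\le r$. The number of such sets $K$ is then at most
$$\frac{N^{i+j}}{i!\,j!}\binom{r^2}{r}\le\frac{N^{i+j}}{i!\,j!}\,(3r)^r .$$
Since $\sum_{i,j\ge1}1/(i!\,j!)<3$, the sum in (3) is at most $3\sum_{r\ge1}(3\tau\lambda)^r$. This is $o(1)$, because $\tau\lambda=O(1/\log N)$. $\blacksquare$

## B Tree Embeddings and Squared Distances

**Proof of Proposition 5.1.** For an integer $w\ge2$, join two vertices $a$ and $b$ by $w$ internally disjoint paths, each with $w$ unit edges. Let $d$ be the shortest-path metric. Place $w$ clients at $a$, a facility of capacity $w$ at $b$, and a relay at every other vertex. Let $k=|F|\le w^2$. Sending one unit along each path shows that $\mathrm{opt}\le w^2$.

Let $d_T$ dominate $d$, and fix a feasible assignment. As in Lemma A.4, it contains $w$ chains from $a$ to $b$ that neither share nor repeat a relay. Call a chain *cheap* if its cost in $d_T$ is at most $w^2/100$. The jumps of a cheap chain have length at most $w/10$ in both metrics.

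Define the height of a vertex $x$ to be $d(a,x)$, and regard $T$ as a continuous tree. The function
$$\phi(z)=\min_x\{d(a,x)+d_T(x,z)\},$$
with the minimum taken over the original vertices, is $1$-Lipschitz on $T$. By domination, it equals the height on the original vertices. Choose a point $z$ on the $a$–$b$ path of $T$ with $\phi(z)=w/2$.

Every chain has a jump whose tree path contains $z$. Hence every cheap chain visits a vertex within tree distance $w/20$ of $z$. These vertices have heights in $[0.45w,0.55w]$ and pairwise $d$-distances at most $w/10$. They therefore all lie on a single one of the $w$ paths, say $\Pi$.

Follow a cheap chain from such a vertex until its height first leaves $(w/4,3w/4)$. Suppose this takes $r$ jumps. The jumps are too short to leave $\Pi$, so they start at $r$ distinct relays of $\Pi$. They change the height by at least $w/5$ in total. The Cauchy–Schwarz inequality gives $(w/5)^2/r\le w^2/100$, and so $r\ge4$.

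Since $\Pi$ has fewer than $w$ relays, at most $w/4$ chains are cheap. The cost of the assignment in $d_T$ is thus at least
$$\frac{3w}{4}\cdot\frac{w^2}{100}\ \ge\ \frac{\sqrt k}{200}\,\mathrm{opt}. \qquad\blacksquare$$
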